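\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\m}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A Sharp Area Law for the Fermi Operator
with Application to Inhomogeneous Free-Fermion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much correlation the Fermi operator can carry between two
regions. The one-particle Hamiltonian is any finite Hermitian matrix whose
coupling between the regions has rank at most $r$ and norm at most $t$. The
supremum of the mutual information at inverse temperature $\beta\geq1/t$ is
$2\alpha_*r\ln(\beta t)+\Or(r)$. The supremum of the ground state entanglement
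entropy with a gap $\Delta\leq t$ is $\alpha_*r\ln(t/\Delta)+\Or(r)$. The
constant $\alpha_*$ is the maximum of an explicit function, numerically
$0.1803$. We prove that it exceeds $1/6$, the value for a uniform metallic
chain. We also characterize the possible ground state entanglement spectra,
exactly for $r=1$ and to leading order in $\ln(t/\Delta)$ for all $r$.
\end{abstract}

\maketitle

\section{Introduction}

All equilibrium correlations of independent electrons are encoded in the Fermi
operator. When a system is cut into two regions, the off-diagonal block of this
operator describes the correlations across the cut. Its singular values set the
cost of storing the density matrix in a hierarchical low rank format, and at
zero temperature they also determine the entanglement entropy. An area law
bounds these correlations by the size of the cut. For metals the coefficient in
such a law diverges as the temperature is lowered, and one would like to know
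the exact rate of divergence.

Lin, Lu, Car and E \cite{LLCE} wrote the Fermi operator as a smooth remainder
plus a sum of multipoles, one for each factor of two in $\beta\Delta\epsilon$.
Here $\beta$ is the inverse temperature and $\Delta\epsilon$ is the spectral
width. Related pole expansions followed \cite{LLYE,Moussa}. These expansions are
valid for every Hamiltonian, ordered or not. If $r$ bonds cross a cut, a pole of
order $P$ contributes a matrix of rank $\Or(rP)$ to the off-diagonal block.
Arguments of this kind give singular value bounds for spectral projectors
\cite{KS}, for matrices with displacement structure \cite{BT} and for impurity
models \cite{BG}; see also \cite{Wang}. The multipole representation thus
suggests that each factor of two in temperature adds a bounded amount of
correlation per bond. It leaves open how large this amount can be, and whether a
clean metal attains it.

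Several bounds are known. Wolf \textit{et al.} \cite{Wolf} showed that the
mutual information per boundary bond is $\Or(\beta)$ for bounded short range
interactions. Kuwahara \textit{et al.} \cite{KAA} improved this to $\beta^{2/3}$
up to logarithms. Translation invariant free fermions were treated by Bernigau
\textit{et al.} \cite{BKE}, who found logarithmic scaling in $\beta$ for the
uniform chain, and by Leschke \textit{et al.} \cite{LSS}. At zero temperature,
Cheng \textit{et al.} \cite{Cheng} recently bounded the entropy of free fermions
by the boundary hopping and the gap, with a logarithmic dependence on the gap.
For a uniform chain with hopping $t$, conformal field theory \cite{CC} gives the
mutual information $\frac13\ln(\beta t)$ per cut bond. It gives the entropy
$\frac16\ln(t/\Delta)$ when a small gap $\Delta$ is opened. Inhomogeneous
``rainbow'' chains can have an entropy proportional to their length, at the
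price of a very small gap \cite{VRL,RRS}. To our knowledge the optimal
coefficient of the logarithm has not been determined at either zero or positive
temperature.

In this paper we find this coefficient. Consider all finite one-particle
Hamiltonians whose coupling across the cut has rank at most $r$ and norm at most
$t$. We prove that the mutual information $\cI$ at $\beta\geq1/t$, and the
ground state entropy $\cS$ at gap $\Delta\leq t$, satisfy
\begin{equation}\label{eq:main}
\sup\cI=2\alpha_*r\ln(\beta t)+\Or(r),\qquad
\sup\cS=\alpha_*r\ln(t/\Delta)+\Or(r).
\end{equation}
The implied constants are absolute. In particular they do not depend on the size
of the system, its dimension or its spectral width. With
$h(x)=-x\ln x-(1-x)\ln(1-x)$, the coefficient is
\begin{equation}\label{eq:alpha}
\alpha_*=\max_{0<k<1}\alpha(k),\qquad
\alpha(k)=\frac{1}{\pi K'}\int_0^k
\frac{h\bigl(\frac{1+x}{2}\bigr)\ud x}{\sqrt{(1-x^2)(k^2-x^2)}}.
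\end{equation}
Throughout, $K$ and $K'$ are the complete elliptic integrals of the first kind
with moduli $k$ and $\sqrt{1-k^2}$. We prove that $\alpha_*>1/6$, so the uniform
metal is \emph{not} extremal. Numerically, $\alpha_*\approx0.1803$. The origin
of this value is a single inequality of potential theory, which describes all
the limiting densities that an entanglement spectrum can have.

Section~\ref{sec:rep} reduces the problem to a matrix equation and solves it
exactly for one bond. Section~\ref{sec:upper} derives the upper bounds in
\eqref{eq:main}. Section~\ref{sec:examples} constructs chains that attain them
and characterizes the limiting spectra. Two lemmas are proved in the appendices.

\section{Representation of the Fermi operator across a cut}\label{sec:rep}

Let $\m H$ be a Hermitian matrix on $\mathbb C^A\oplus\mathbb C^B$, with the
chemical potential absorbed in $\m H$. For one spin species the Fermi operator
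is $\m\rho=(1+e^{\beta\m H})^{-1}$. The entropy of the region $A$ is
$\cS_A=\tr h(\m\rho_{AA})$ \cite{Peschel}, and the mutual information is
\[
\cI=\tr h(\m\rho_{AA})+\tr h(\m\rho_{BB})-\tr h(\m\rho).
\]
We write $\sigma_l(\m X)$ for the $l$-th largest singular value of $\m X$, and
set $\m V=\m H_{AB}$ and $t_l=\sigma_l(\m V)$. The class $\cH(r,t)$ consists of
all $\m H$, with $A$ and $B$ finite, such that $\m V$ has rank at most $r$ and
$t_1\leq t$. The italic letter $C$ denotes constants, which are absolute unless
a subscript indicates a dependence.

We first consider zero temperature. We say that $\m H$ has gap $\Delta>0$ if it
has no eigenvalue in $(-\Delta,\Delta)$. Then $\m\rho$ is the projector on the
negative spectral subspace. Write the eigenvalues of $\m\rho_{AA}$ that lie in
$(0,1)$ as $(1+e^{2u_j})^{-1}$, $j=1,\dots,n$. We call the $u_j$ the
\emph{entanglement levels}. The nonzero singular values of $\m\rho_{AB}$ are
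$1/(2\cosh u_j)$, and
\[
\cS=\cS_A=\cS_B=\sum_{j=1}^n\phi(u_j),\qquad
\phi(u)=h\Bigl(\frac{1+\tanh u}{2}\Bigr)=\ln(2\cosh u)-u\tanh u.
\]
Put $p_j=e^{u_j}$, $c_j=(1+p_j^2)^{-1/2}$ and $s_j=p_jc_j$. Let $\m T$, $\m C$
and $\m S$ be the diagonal matrices with entries $p_j$, $c_j$ and $s_j$,
respectively.

\subsection{Reduction to a Lyapunov equation}

We use the normal form of two projectors \cite{Halmos}. Let $\m a_j$ be
orthonormal eigenvectors of $\m\rho_{AA}$ with eigenvalues $c_j^2$. Since
$\m\rho^2=\m\rho$, the vectors $\m b_j=\m\rho_{BA}\m a_j/(c_js_j)$ are
orthonormal. The vectors
\[
\m o_j=c_j\m a_j+s_j\m b_j=\m\rho\,\m a_j/c_j,\qquad
\m e_j=s_j\m a_j-c_j\m b_j=(1-\m\rho)\m a_j/s_j
\]
form orthonormal families in the occupied and the empty subspace. Hence
$\m o_i^*\m H\m e_j=0$, and the matrices $\m E_-=(-\m o_i^*\m H\m o_j)$ and
$\m E_+=(\m e_i^*\m H\m e_j)$ satisfy $\m E_\pm\geq\Delta$. Let
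$\m W=(-\m a_i^*\m V\m b_j)$ and $\m E_0=\frac12(\m E_++\m E_-)$. From
$\m a_j=c_j\m o_j+s_j\m e_j$ and $\m b_j=s_j\m o_j-c_j\m e_j$ we get
\[
\m W=\m C\m E_-\m S+\m S\m E_+\m C,\qquad
\tfrac12(\m W+\m W^*)=\m C\m E_0\m S+\m S\m E_0\m C.
\]
By the Fan--Hoffman inequality \cite{Bhatia}, the $l$-th largest eigenvalue of
$\frac12(\m W+\m W^*)$ is at most $\sigma_l(\m W)\leq t_l$. The positive part of
this matrix can therefore be written as $\m G\m G^*$, where the $l$-th column of
$\m G$ has norm $d_l\leq\sqrt{t_l}$.

The equation $\m C\m X\m S+\m S\m X\m C=\m Y$ has the unique solution
$\m X=\m M\circ\m Y$, where $\circ$ is the entrywise product and
\[
\m M_{ij}=\frac{1}{c_ic_j(p_i+p_j)}
=\int_0^\infty\frac{e^{-p_iy}}{c_i}\,\frac{e^{-p_jy}}{c_j}\ud y.
\]
The matrix $\m M$ is positive semidefinite. By the Schur product theorem,
$\m E=\m M\circ(\m G\m G^*)\geq\m E_0$. We conclude that
\begin{equation}\label{eq:lyap}
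\m C\m E\m S+\m S\m E\m C=\m G\m G^*,\qquad \m E\geq\Delta.
\end{equation}

Conversely, any solution of \eqref{eq:lyap} defines a Hamiltonian
\begin{equation}\label{eq:model}
\m H=\begin{pmatrix}\m C&\m S\\ \m S&-\m C\end{pmatrix}
\begin{pmatrix}-\m E&0\\0&\m E\end{pmatrix}
\begin{pmatrix}\m C&\m S\\ \m S&-\m C\end{pmatrix}.
\end{equation}
The outer factor is symmetric and orthogonal. So $\m H$ has gap $\Delta$,
coupling $\m V=-\m G\m G^*$ and $\m\rho_{AA}=\m C^2$. Its entanglement levels
are the $u_j$.

\subsection{Exact solution for one bond}

For $r=1$ we have $\m G\m G^*=\m\gamma\m\gamma^*$ for a vector $\m\gamma$ with
$|\m\gamma|^2\leq t$. Then $\m E=\m\Gamma\m M\m\Gamma^*$ with
$\m\Gamma=\diag(\gamma_i)$. The condition $\m E\geq\Delta$ forces $\m M$ to be
invertible, so the levels are distinct. The condition is then equivalent to
\begin{equation}\label{eq:scaling}
\Delta\,\m M^{-1}\leq\diag(|\gamma_i|^2).
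\end{equation}
For $u_1<\dots<u_n$, the formula for the inverse of a Cauchy matrix gives
\begin{equation}\label{eq:w}
(\m M^{-1})_{ij}=\frac{(-1)^{i+j}w_iw_j}{\cosh\frac{u_i-u_j}{2}},\qquad
w_i=\frac{1}{\sqrt{\cosh u_i}}\prod_{j\neq i}
\Bigl|\coth\frac{u_i-u_j}{2}\Bigr|.
\end{equation}
We exploit the alternating signs as in the theory of optimal diagonal scaling
\cite{Bauer}. Testing \eqref{eq:scaling} on the vector with entries $(-1)^i$
gives $\Delta\sum_{i,j}|(\m M^{-1})_{ij}|\leq t$. In the other direction, the
choice
\begin{equation}\label{eq:gamma}
\gamma_i^2=\Delta\sum_j|(\m M^{-1})_{ij}|
\end{equation}
satisfies \eqref{eq:scaling} by diagonal dominance. With \eqref{eq:model}, this
proves the following criterion.

\begin{theorem}\label{thm:one}
Real numbers $u_1,\dots,u_n$ are the entanglement levels of some
$\m H\in\cH(1,t)$ with gap $\Delta$ if and only if they are distinct and
\[
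\sum_{i,j=1}^n\frac{w_iw_j}{\cosh\frac{u_i-u_j}{2}}\leq\frac t\Delta.
\]
\end{theorem}

For example, the two levels $\pm u$ require $t/\Delta\geq2/(\cosh u-1)$.
Equality holds for a chain of four sites with hoppings $J,t,J$.

The Hamiltonian given by \eqref{eq:model} and \eqref{eq:gamma} is a nearest
neighbor chain in suitable bases of $A$ and $B$. To see this, tridiagonalize
each diagonal block starting from the vector $\m\gamma/|\m\gamma|$. If all
levels lie in $[-a,a]$, then $\m M_{ii}=\cosh u_i$ and Eqs.~\eqref{eq:w} and
\eqref{eq:gamma} also give
\begin{equation}\label{eq:traces}
\|\m H\|\leq\tr\m E\leq t\cosh a,\qquad
\tr\m E^{-1}=\sum_i\frac{w_i^2}{\gamma_i^2}\leq\frac{\cosh a}{\Delta}.
\end{equation}

\subsection{Determinant formula for a general cut}

We return to arbitrary $\m V$ and choose units in which $\Delta=1$. With
$\m Z=\m C\m E\m C$, Eq.~\eqref{eq:lyap} becomes
\begin{equation}\label{eq:Z}
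\m Z\m T+\m T\m Z=\m G\m G^*,\qquad
\m T\m Z^{-1}+\m Z^{-1}\m T=\m Z^{-1}\m G\m G^*\m Z^{-1}.
\end{equation}
We use the all-pass function that systems theory associates with this equation
\cite{Glover},
\[
\m\Psi(z)=1+\m G^*(z-\m T)^{-1}\m Z^{-1}\m G.
\]
The first identity in \eqref{eq:Z} reads
$(z+\m T)\m Z=\m Z(z-\m T)+\m G\m G^*$. Taking determinants gives
$\det\m\Psi(z)=\prod_j(z+p_j)/(z-p_j)$. The second identity gives
\[
\m\Psi(z)\m\Psi(z)^*=1+(z+\bar z)\,\m G^*(z-\m T)^{-1}\m Z^{-1}
(\bar z-\m T)^{-1}\m G,
\]
so $\m U=\m\Psi(i)$ is unitary.

Set $\m F=\m C^2\m Z^{-1}\m G\m U^*$. By \eqref{eq:Z},
\[
\m F\m F^*=\m S\m E^{-1}\m C+\m C\m E^{-1}\m S.
\]
Since $\|\m E^{-1}\|\leq1$ and $2|\m S\m x|\,|\m C\m x|\leq|\m x|^2$, we have
$\|\m F\|\leq1$. Finally $\m C^{-2}=1+\m T^2$, and
\[
\bigl[(z-\m T)^{-1}-(i-\m T)^{-1}\bigr](1+\m T^2)
=(1+z^2)(z-\m T)^{-1}+i-z=:\m D(z).
\]
Thus $\m\Psi(z)\m U^*=1+\m G^*\m D(z)\m F$. Setting $z=e^v$, we obtain the
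representation
\begin{equation}\label{eq:det}
\sum_{j=1}^ng(v-u_j)=\ln\bigl|\det\bigl(1+\m G^*\m D(e^v)\m F\bigr)\bigr|,
\qquad g(u)=\ln\Bigl|\coth\frac u2\Bigr|.
\end{equation}
The left side is the potential of unit charges placed at the entanglement
levels. On the right side, the $l$-th column of $\m G$ has norm
$d_l\leq\sqrt{t_l/\Delta}$, and every column of $\m F$ has norm at most one.

\section{Upper bounds and remainder analysis}\label{sec:upper}

\subsection{Average of the potential}

Both sides of \eqref{eq:det} are singular at the levels, so we average over $v$.
Indices with $d_l=0$ can be deleted without changing the determinant. For each
remaining $l$, multiply row $l$ by $[d_l(1+d_l)]^{-1/2}$ and column $l$ by
$[d_l/(1+d_l)]^{1/2}$. This gives
\[
\det(1+\m G^*\m D(x)\m F)=\det(\m\Lambda+\m X(x))\prod_l(1+d_l),\qquad
\m X(x)=\m G_1^*\m D(x)\m F_1.
\]
Here $\m\Lambda=\diag(1/(1+d_l))$, and the $l$-th columns of $\m G_1$ and
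$\m F_1$ have squared norm at most $\tau_l=d_l/(1+d_l)$.

Let $N(y;\m X)$ be the number of singular values of $\m X$ larger than $y$.
Since $\sigma_l(\m\Lambda+\m X)\leq1+\sigma_l(\m X)$, Eq.~\eqref{eq:det} yields
\begin{equation}\label{eq:split}
\sum_jg(v-u_j)\leq\sum_l\ln(1+d_l)
+\int_0^\infty\frac{N(y;\m X(e^v))}{1+y}\ud y.
\end{equation}

To estimate the last term, fix $y>0$ and a compact interval
$J\subset(0,\infty)$. Let $b=\max_J(1+x^2)$. Form $\m G_2$ and $\m F_2$ from
$\m G_1$ and $\m F_1$ by setting to zero the columns with $\tau_l>y$. Each such
index changes $\m X$ by a matrix of rank at most two. So for $x\in J$,
\[
N(y;\m X(x))\leq2\,\#\{l:\tau_l>y\}
+N\Bigl(\frac y{2b};\m G_2^*(x-\m T)^{-1}\m F_2\Bigr)
+N\Bigl(\frac y{2b};\m G_2^*\m F_2\Bigr).
\]
Put $\tau=\sum_{\tau_l\leq y}\tau_l$. The trace norm of $\m G_2^*\m F_2$ is at
most $\tau$, so the third term is at most $2b\tau/y$. By Lemma~\ref{lem:boole}
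of Appendix~\ref{app:boole}, the integral of the second term over $x$ is at most
$8b\tau/y$. Therefore
\[
\int_JN(y;\m X(x))\ud x\leq C_J\sum_l\min(1,\tau_l/y)
\leq C_J\,y^{-1/2}\sum_l\sqrt{\tau_l}.
\]

Now integrate \eqref{eq:split} against a bounded function $m(v)\geq0$ of compact
support. We use $\int_0^\infty y^{-1/2}(1+y)^{-1}\ud y=\pi$, together with
$\tau_l\leq\min(1,d_l)$ and $\ln(1+d_l)\leq\ln_+d_l+\min(1,d_l)$, where
$\ln_+=\max(\ln,0)$. For every Hamiltonian with gap $\Delta$ we find
\begin{equation}\label{eq:average}
\sum_j(g*m)(u_j)\leq\frac{\|m\|_1}{2}\sum_l\ln_+\frac{t_l}{\Delta}
+C_m\sum_l\min\Bigl(1,\frac{t_l}{\Delta}\Bigr)^{1/4}.
\end{equation}

\subsection{The optimal weight}

Any weight with $g*m\geq\phi$ turns \eqref{eq:average} into a bound on the
entropy. Lemma~\ref{lem:obstacle} of Appendix~\ref{app:obstacle} provides a
modulus $k_*\in(0,1)$ and a continuous weight $m_*$ with the following
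properties. The weight is positive for $|\tanh u|<k_*$ and zero elsewhere. Its
potential $g*m_*$ equals $\phi$ for $|\tanh u|\leq k_*$ and is strictly larger
elsewhere.

To compute $\|m_*\|_1$, put $x=\tanh u$ and $y=\tanh v$. Since
$g'(u)=-1/\sinh u$, a density written as
$m(v)\ud v=q(y)(1-y^2)^{-1/2}\ud y$ satisfies
\begin{equation}\label{eq:hilbert}
(g*m)'(u)=-\sqrt{1-x^2}\;\mathrm{p.v.}\!\int\frac{q(y)}{x-y}\ud y.
\end{equation}
Apply this to the probability measure
\begin{equation}\label{eq:nu}
\ud\nu_k(v)=\frac{\ud y}{2K\sqrt{(1-y^2)(k^2-y^2)}},\qquad |y|<k.
\end{equation}
The integral in \eqref{eq:hilbert} is zero for $|x|<k$ and equals
$\pi/(2K\sqrt{x^2-k^2})$ for $x>k$. The potential $g*\nu_k$ is even and
continuous, and it vanishes at infinity. On the support of $\nu_k$ it therefore
has the constant value
\[
\lambda_k=\frac{\pi}{2K}\int_k^1\frac{\ud x}{\sqrt{(1-x^2)(x^2-k^2)}}
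=\frac{\pi K'}{2K},
\]
and it is smaller outside. Comparing with \eqref{eq:alpha}, we find
\[
2\lambda_k\,\alpha(k)=\int\phi\ud\nu_k\leq\int(g*m_*)\ud\nu_k
=\int(g*\nu_k)\,m_*\ud u\leq\lambda_k\|m_*\|_1.
\]
Both inequalities are equalities precisely when $k=k_*$. Hence $k_*$ is the
unique maximizer of $\alpha(k)$, and $\|m_*\|_1=2\alpha_*$. Moreover
$\int g=\pi^2/2$ and $\int\phi=\pi^2/6$. So the strict inequality
$\int g*m_*>\int\phi$ says that $\alpha_*>1/6$. Taking $m=m_*$ in
\eqref{eq:average} completes the proof of the following bound.

\begin{theorem}\label{thm:zero}
The constant $\alpha_*$ in \eqref{eq:alpha} is larger than $1/6$. For every
finite Hamiltonian with gap $\Delta$, the ground state entropy satisfies
\[
\cS\leq\alpha_*\sum_l\ln_+\frac{t_l}{\Delta}
+C\sum_l\min\Bigl(1,\frac{t_l}{\Delta}\Bigr)^{1/4}.
\]
\end{theorem}

Quadrature gives $\alpha(k)\approx0.1740$, $0.1803$ and $0.1776$ at $k^2=0.5$,
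$0.76$ and $0.9$, and it locates the maximum at $k_*^2\approx0.76$. These
decimal values are not used in the proofs.

\subsection{Positive temperature}

The thermofield double of a free-fermion Gibbs state is the ground state of a
doubled system (see, e.g., \cite{Cottrell}). Add copies $A'$ and $B'$ of the two
regions, and define
\[
\widetilde{\m H}=\begin{pmatrix}\m H&-\m\Omega\\-\m\Omega&-\m H\end{pmatrix},
\qquad \m\Omega=\Delta\,f(\m H/\Delta),\qquad
f(y)=\frac{y}{\sinh y},\qquad \Delta=\frac2\beta.
\]
Since $y^2+f(y)^2=y^2\coth^2y\geq1$, this Hamiltonian has gap $\Delta$. Its
negative spectral projector is
\[
\widetilde{\m\rho}=\begin{pmatrix}\m\rho&\sqrt{\m\rho(1-\m\rho)}\\
\sqrt{\m\rho(1-\m\rho)}&1-\m\rho\end{pmatrix}.
\]
As in \cite{DF}, strong subadditivity \cite{LR} and purity give
\[
\cS_{A'A}+\cS_{AB}\geq\cS_A+\cS_{A'AB}=\cS_A+\cS_{B'}=\cS_A+\cS_B.
\]
The spin form of strong subadditivity suffices here. Indeed the state has
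definite parity, and all these regions are intervals in the Jordan--Wigner
ordering $A',A,B,B'$. Thus $\cI\leq\cS_{A'A}$.

Let $\m H\in\cH(r,t)$. The coupling between $AA'$ and $BB'$ is
\[
\widetilde{\m V}=\begin{pmatrix}\m V&0\\0&-\m V\end{pmatrix}
-\begin{pmatrix}0&\m\Omega_{AB}\\ \m\Omega_{AB}&0\end{pmatrix}.
\]
The second term has norm at most $\Delta$, but it need not have low rank. We
control it by a multipole expansion with two centers.

The function $f(\tan(\theta/2))$ is smooth and periodic. Its Fourier sum of
order $P\geq0$ therefore has error at most $C(P+1)^{-8}$. In the variable
$y=\tan(\theta/2)$, this sum is a polynomial of degree at most $P$ in
$(y-i)^{-1}$ plus another in $(y+i)^{-1}$.

Let $\m R=(\m H/\Delta\pm i)^{-1}$, and let $\m R_0$ be the same resolvent for
$\m H_{AA}\oplus\m H_{BB}$. The difference $\m R-\m R_0$ has rank at most $2r$.
For $j\leq P$, the range of $\m R^j-\m R_0^j$ lies in the sum of the ranges of
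$\m R^l(\m R-\m R_0)$, $0\leq l<P$. Since $\m R_0$ is block diagonal, each of
the two polynomials has an $AB$ block of rank at most $2rP$. It follows that
\[
\sigma_{4rP+1}(\m\Omega_{AB})\leq C\Delta(P+1)^{-8},\qquad
\sigma_{2r+8rP+1}(\widetilde{\m V})\leq C\Delta(P+1)^{-8}.
\]
The first $2r$ singular values of $\widetilde{\m V}$ are at most $t+\Delta$, and
the others are at most $\Delta$. We apply Theorem~\ref{thm:zero} to
$\widetilde{\m H}$. Its remainder is at most $Cr\sum_P(P+1)^{-2}$, and so
\begin{equation}\label{eq:thermal}
\cI\leq\cS_{A'A}\leq2\alpha_*r\ln\Bigl(1+\frac{\beta t}{2}\Bigr)+Cr.
\end{equation}

\section{Extremal examples}\label{sec:examples}

We give three constructions based on Theorem~\ref{thm:one}. The first attains
the entropy bound, and the second attains the mutual information bound. The
third realizes every admissible density of levels.

\subsection{A chain with maximal entanglement}\label{sec:chain}

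Fix $k=k_*$, and put $a=\operatorname{artanh}k$ and $\lambda=\lambda_k$. In terms
of the Jacobi function $\operatorname{cd}$ of modulus $k$, define $u(\theta)$ by
\[
\tanh u(\theta)=k\operatorname{cd}(2K\theta/\pi),\qquad 0\leq\theta\leq\pi.
\]
This map sends $\mathrm d\theta/\pi$ to $\nu_k$. We choose the levels
$u_j=u(\theta_j)$ with $\theta_j=(2j-1)\pi/(2n)$. These are Zolotarev-type
nodes; compare \cite{BT}.

The function $u(\theta)$ extends to an analytic, even, $2\pi$-periodic function.
Its derivative vanishes only at multiples of $\pi$, and there to first order. So
$u$ is an analytic function of $\cos\theta\in[-1,1]$ with positive derivative.
Consequently
\[
g\bigl(u(\theta)-u(\theta')\bigr)=-\ln|2\cos\theta-2\cos\theta'|
+R(\theta,\theta'),
\]
with $R$ smooth on $[0,\pi]^2$. The logarithm has mean zero in $\theta'$, so $R$
has mean $\lambda$ for every $\theta$.

For the Chebyshev nodes $\cos\theta_j$ we have
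$\prod_{j\neq i}|2\cos\theta_i-2\cos\theta_j|=n/\sin\theta_i\geq n$. The
midpoint rule for $R$ then gives
\[
\ln w_i\leq\sum_{j\neq i}g(u_i-u_j)\leq n\lambda-\ln n+C.
\]
The sum in Theorem~\ref{thm:one} is thus at most
$(\sum_iw_i)^2\leq C_0e^{2n\lambda}$, with $C_0$ absolute.

Given $\Delta\leq t$, take the largest $n\geq1$ with
$C_0e^{2n\lambda}\leq t/\Delta$. (If there is none, then $t/\Delta$ is bounded
and the lower bounds below are trivial.) We obtain a chain in $\cH(1,t)$ with
gap $\Delta$. By the midpoint rule again, its entropy is
\begin{equation}\label{eq:lower0}
\cS=n\int\phi\ud\nu_k+\Or(1)=2n\lambda\alpha_*+\Or(1)
\geq\alpha_*\ln(t/\Delta)-C.
\end{equation}

\subsection{The same chain at positive temperature}

Let $\beta\geq1/t$ and take the preceding chain with $\Delta=1/\beta$. Denote
its ground state projector by $\m\rho_0$ and its ground state entropy by $\cS$.
Its energies are $\pm E_j$, where the $E_j$ are the eigenvalues of $\m E$. By
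\eqref{eq:traces}, $\sum_j(\beta E_j)^{-1}\leq\cosh a$. Hence both the thermal
entropy and the mean number of excitations are bounded:
\[
\tr h(\m\rho)=2\sum_j\phi(\beta E_j/2)\leq C,\qquad
\bar N=2\sum_j\frac{1}{1+e^{\beta E_j}}\leq C.
\]

Write $\m\rho$ as the mean of a random spectral projector $\m\Pi$, in which each
level is occupied with its Fermi--Dirac probability. The mean rank of
$\m\Pi-\m\rho_0$ is $\bar N$. The eigenvalue counting functions of $\m\Pi_{AA}$
and $(\m\rho_0)_{AA}$ differ by at most the rank of $\m\Pi-\m\rho_0$, and $h$
has total variation $2\ln2$. Concavity of $\tr h$ therefore gives
$\tr h(\m\rho_{AA})\geq\cS-2\bar N\ln2$. The same holds for $B$, so
\begin{equation}\label{eq:lowerT}
\cI\geq2\cS-C\geq2\alpha_*\ln(\beta t)-C.
\end{equation}

Both $\cS$ and $\cI$ are additive over $r$ parallel copies of the chain.
Theorem~\ref{thm:zero} and Eqs.~\eqref{eq:traces}, \eqref{eq:thermal},
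\eqref{eq:lower0} and \eqref{eq:lowerT} now give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all
$r\geq1$ and $t>0$.
\begin{enumerate}
\item For $\beta\geq1/t$, the supremum of $\cI$ over $\cH(r,t)$ differs from
$2\alpha_*r\ln(\beta t)$ by at most $Cr$.
\item For $0<\Delta\leq t$, the supremum of $\cS$ over the Hamiltonians in
$\cH(r,t)$ with gap $\Delta$ differs from $\alpha_*r\ln(t/\Delta)$ by at most
$Cr$.
\end{enumerate}
Both statements remain true if $\m H$ is restricted to direct sums of $r$
nearest neighbor chains with $\|\m H\|\leq t/\sqrt{1-k_*^2}$.
\end{theorem}

\subsection{Chains with a prescribed density of levels}

Consider a sequence of Hamiltonians in $\cH(r,t)$ with gap $\Delta$, where $r$,
$t$ and $\Delta$ may vary and $t/\Delta\to\infty$. We call a locally finite
measure $\nu\geq0$ on $\mathbb R$ a \emph{limiting density} if, for some such
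sequence,
\[
\frac{1}{r\ln(t/\Delta)}\sum_j\delta_{u_j}\longrightarrow\nu
\]
against all continuous functions of compact support.

For a limiting density, \eqref{eq:average} gives
$\int(g*\nu)\,m\ud u\leq\|m\|_1/2$ for every bounded $m\geq0$ of compact
support. So $g*\nu\leq1/2$ almost everywhere. Since $g*\nu$ is lower
semicontinuous, this holds everywhere.

Conversely, suppose that $g*\nu\leq1/2$. Then $\nu$ has no atoms. The case
$\nu=0$ is realized by $\m V=0$. Otherwise, by truncation and a diagonal
argument, we may assume that $\nu$ has compact support. For large $L$, choose
levels in the support of $\nu$ by
\[
\nu((-\infty,u_j])=j/L,\qquad 1\leq j\leq n=\lfloor L\nu(\mathbb R)\rfloor.
\]
As $g(u)$ decreases with $|u|$, we have
$\sum_{j\neq i}g(u_i-u_j)\leq L\,(g*\nu)(u_i)\leq L/2$. Hence $w_i\leq e^{L/2}$,
and Theorem~\ref{thm:one} realizes these levels with $r=1$ and
$t/\Delta=n^2e^L$. Since $\ln(t/\Delta)/L\to1$, the limiting density is $\nu$.
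We have proved the following characterization.

\begin{theorem}\label{thm:density}
A locally finite measure $\nu\geq0$ is a limiting density of entanglement levels
if and only if
\[
\int\ln\Bigl|\coth\frac{u-v}{2}\Bigr|\ud\nu(v)\leq\frac12
\qquad\text{for all }u\in\mathbb R.
\]
\end{theorem}

This explains the value of $\alpha_*$. The flat density $\mathrm du/\pi^2$
saturates the constraint everywhere and gives the conformal coefficient $1/6$.
However, a distant level contributes an entropy of order $|u|e^{-2|u|}$, while
its potential near the origin is of order $e^{-|u|}$. It pays to remove the
distant levels and add central ones. The optimal density is
$\nu_{k_*}/(2\lambda_{k_*})$, which has compact support.

\section{Conclusion}

We have determined the largest mutual information and the largest entanglement
entropy that a Fermi operator can have across a cut, up to an additive constant
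per bond. The logarithmic dependence on temperature suggested by the multipole
representation holds as an upper bound for every one-particle Hamiltonian, with
the coupling across the cut in place of the spectral width. The extremal systems
are inhomogeneous chains. Their coefficient is about eight percent above that of
the uniform metal.

We have treated only non-interacting systems with a conserved particle number,
and we have not optimized the additive constants. Our chains are also extremal
for one chosen cut. How large the correlations can be at all cuts
simultaneously, which is what governs the total storage of a hierarchical
density matrix, remains open.

\appendix

\section{A matrix form of Boole's identity}\label{app:boole}

The following estimate is a matrix form of Boole's identity for the level sets
of $\sum_ja_j/(x-p_j)$ with $a_j>0$. It follows from the classical
Birman--Schwinger counting argument, which we include.

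\begin{lemma}\label{lem:boole}
Let $\m T$ be Hermitian, and let $\m G$ and $\m F$ have as many rows as $\m T$.
For $y>0$,
\[
\int_{\mathbb R}N\bigl(y;\m G^*(x-\m T)^{-1}\m F\bigr)\ud x
\leq\frac2y\tr(\m G\m G^*+\m F\m F^*).
\]
\end{lemma}

\begin{proof}
Let $\m L=(\m G,\m F)$ and $\m Q(x)=\m L^*(x-\m T)^{-1}\m L$. The matrix in the
lemma is a block of the Hermitian matrix $\m Q(x)$. So it suffices to count the
eigenvalues of $\m Q(x)$ outside $[-y,y]$. Compute the inertia of
\[
\begin{pmatrix}x-\m T&\m L\\ \m L^*&y\end{pmatrix}
\]
from each of its two Schur complements. With $n_>(x;\m X)$ the number of
eigenvalues of $\m X$ above $x$, this gives
\[
n_>(y;\m Q(x))=n_>(x;\m T+\m L\m L^*/y)-n_>(x;\m T).
\]
The integral of the right side over $x$ is the difference of the traces,
$\tr(\m L\m L^*)/y$. Replacing $(\m T,x)$ by $(-\m T,-x)$ gives the same value
for the eigenvalues below $-y$.
\end{proof}

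\section{The obstacle problem for the entropy function}\label{app:obstacle}

We use the standard one-interval formula for an equilibrium problem with an
external field \cite{ST}. The work lies in checking the signs.

\begin{lemma}\label{lem:obstacle}
There are $k_*\in(0,1)$ and a continuous even function $m_*$, positive for
$|\tanh u|<k_*$ and zero elsewhere, such that $g*m_*=\phi$ for
$|\tanh u|\leq k_*$ and $g*m_*>\phi$ elsewhere.
\end{lemma}

\begin{proof}
With $x=\tanh u$ we have $\phi'(u)=-\sqrt{1-x^2}\,\chi(x)$, where
\[
\chi(x)=\sqrt{1-x^2}\operatorname{artanh}x=\sum_{l\geq0}b_lx^{2l+1}.
\]
This function satisfies $(1-x^2)\chi'+x\chi=\sqrt{1-x^2}$. Write
$\sqrt{1-x^2}=\sum_le_lx^{2l}$, where $e_l<0$ for $l\geq1$. Then $b_0=1$ and
$(2l+1)b_l=(2l-2)b_{l-1}+e_l$. Hence $b_1=-1/6$, and by induction $b_l<0$ for
all $l\geq1$.

For $0<k<1$, let $\langle\cdot\rangle$ denote the average in $\xi$ over the
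arcsine law $\mathrm d\xi/(\pi\sqrt{k^2-\xi^2})$. For $|z|<1$ define
\[
Q_k(z)=\Bigl\langle\frac{\chi(z)-\chi(\xi)}{z-\xi}\Bigr\rangle
=1+\sum_{l\geq1}b_l\sum_{j=0}^lz^{2j}\langle\xi^{2l-2j}\rangle.
\]
The signs of the $b_l$ show that $Q_k$ is strictly decreasing on $[0,1)$, and
that
\begin{equation}\label{eq:Qbound}
Q_k(k)\leq\chi(k)/k-k^2/12.
\end{equation}

Let $q_k(y)=\pi^{-1}\sqrt{k^2-y^2}\,Q_k(y)$ on $[-k,k]$, and let $q_k=0$
elsewhere. For $z$ in the unit disk outside $[-k,k]$, the identity
$\langle(z-\xi)^{-1}\rangle=(z^2-k^2)^{-1/2}$ gives
\[
\chi(z)-\sqrt{z^2-k^2}\,Q_k(z)
=\sqrt{z^2-k^2}\,\Bigl\langle\frac{\chi(\xi)}{z-\xi}\Bigr\rangle.
\]
The right side is analytic in $\mathbb C\setminus[-k,k]$. It vanishes at
infinity because $\chi$ is odd. The left side is bounded near $[-k,k]$, with
boundary values $\chi(x)\mp i\pi q_k(x)$. By Cauchy's formula, both sides equal
$\int q_k(y)(z-y)^{-1}\ud y$.

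Set $m_k(v)=q_k(\tanh v)/\cosh v$ and $D_k=g*m_k-\phi$. The function $D_k$ is
even and continuous, and it vanishes at infinity. Equation \eqref{eq:hilbert}
shows that $D_k$ equals a constant $\delta(k)$ for $|x|\leq k$, and that
\begin{equation}\label{eq:Dprime}
D_k'(u)=\sqrt{(1-x^2)(x^2-k^2)}\;Q_k(x),\qquad k<x<1.
\end{equation}

The function $\delta(k)=(g*m_k)(0)-\ln2$ is continuous and tends to $-\ln2$ as
$k\to0$. For $k$ near $1$, Eq.~\eqref{eq:Qbound} and $\chi(k)\to0$ give $Q_k<0$
on $[k,1)$. Then $\delta(k)>0$ by \eqref{eq:Dprime}. So $\delta(k_*)=0$ for some
$k_*\in(0,1)$, and we take $m_*=m_{k_*}$.

Now $D_{k_*}$ vanishes at $x=k_*$ and as $x\to1$. By \eqref{eq:Dprime},
$Q_{k_*}$ has a zero $x_0\in(k_*,1)$. Since $Q_{k_*}$ is strictly decreasing, it
is positive on $[0,x_0)$ and negative on $(x_0,1)$. Therefore $m_*>0$ for
$|x|<k_*$. For $x>k_*$, the function $D_{k_*}$ first increases from zero and
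then decreases to zero, so it is positive there.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LLCE} L. Lin, J. Lu, R. Car, and W. E, \emph{Multipole representation
of the Fermi operator with application to the electronic structure analysis of
metallic systems}, Phys. Rev. B \textbf{79}, 115133 (2009).
\bibitem{LLYE} L. Lin, J. Lu, L. Ying, and W. E, arXiv:0906.1319.
\bibitem{Moussa} J. E. Moussa, arXiv:1605.03085.
\bibitem{KS} D. Kressner and A. \v{S}u\v{s}njara, arXiv:1608.01164.
\bibitem{BT} B. Beckermann and A. Townsend, arXiv:1609.09494.
\bibitem{BG} S. Bravyi and D. Gosset, Commun. Math. Phys. \textbf{356}, 451
(2017).
\bibitem{Wang} Z. Wang, arXiv:2608.26824.
\bibitem{Wolf} M. M. Wolf, F. Verstraete, M. B. Hastings, and J. I. Cirac,
Phys. Rev. Lett. \textbf{100}, 070502 (2008).
\bibitem{KAA} T. Kuwahara, \'A. M. Alhambra, and A. Anshu, Phys. Rev. X
\textbf{11}, 011047 (2021).
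\bibitem{BKE} H. Bernigau, M. J. Kastoryano, and J. Eisert, arXiv:1301.5646.
\bibitem{LSS} H. Leschke, A. V. Sobolev, and W. Spitzer, arXiv:1501.03412.
\bibitem{Cheng} Z. Cheng, K. Song, J.-W. Liu, H. Sun, H. Zou, Y. Zheng, Y. Yang,
and B. Zhang, arXiv:2610.41761.
\bibitem{CC} P. Calabrese and J. Cardy, J. Stat. Mech., P06002 (2004).
\bibitem{VRL} G. Vitagliano, A. Riera, and J. I. Latorre, New J. Phys.
\textbf{12}, 113049 (2010).
\bibitem{RRS} G. Ram\'irez, J. Rodr\'iguez-Laguna, and G. Sierra,
arXiv:1503.02695.
\bibitem{Peschel} I. Peschel, J. Phys. A \textbf{36}, L205 (2003).
\bibitem{Halmos} P. R. Halmos, Trans. Amer. Math. Soc. \textbf{144}, 381 (1969).
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997),
Section III.5.
\bibitem{Bauer} F. L. Bauer, Numer. Math. \textbf{5}, 73 (1963).
\bibitem{Glover} K. Glover, Int. J. Control \textbf{39}, 1115 (1984).
\bibitem{Cottrell} W. Cottrell, B. Freivogel, D. M. Hofman, and S. F. Lokhande,
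J. High Energy Phys. \textbf{02}, 058 (2019).
\bibitem{DF} S. Dutta and T. Faulkner, J. High Energy Phys. \textbf{03}, 178
(2021).
\bibitem{LR} E. H. Lieb and M. B. Ruskai, J. Math. Phys. \textbf{14}, 1938
(1973).
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External
Fields} (Springer, 1997).
\end{thebibliography}

\end{document}
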